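# Generalized conditional gradient: the limits of step size selection, and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the generalized conditional gradient method can gain from its step sizes when the term that is not linearized is strongly convex. A constant step needs $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number. We construct a single problem on which every sequence of steps in $[0,1]$ needs $\Omega(\kappa\log(1/\varepsilon))$ iterations, even a sequence chosen with full knowledge of the problem. The bound extends to elastic-net logistic regression. For Laplacian-regularized entropic optimal transport, in contrast, step sizes alone do accelerate the method.

## 1 Generalized conditional gradient

Consider the composite problem
$$\min_{x\in\mathcal P}\ F(x)=f(x)+g(x),\tag{1}$$
where $\mathcal P\subset\mathbb R^n$ is compact and convex, $f$ is convex with $L$-Lipschitz gradient, and $g$ is continuous and $\mu$-strongly convex on $\mathcal P$. We write $\kappa=L/\mu$, and denote by $x^\star$ and $F^\star$ the minimizer and the minimum.

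The generalized conditional gradient method of Bredies, Lorenz and Maass [5] linearizes $f$ and keeps $g$. Rakotomamonjy, Flamary and Courty [16] studied it under the name conditional gradient splitting (CGS). Algorithm 1 states it with the step left free.

> **Algorithm 1** (CGS with arbitrary steps)
> 1. Take $x^0\in\mathcal P$.
> 2. For $t=0,1,\dots$, do steps 3 to 5.
> 3. Compute $s^t=\arg\min_{s\in\mathcal P}\ \langle\nabla f(x^t),s\rangle+g(s)$.
> 4. Choose any $\alpha_t\in[0,1]$.
> 5. Set $x^{t+1}=(1-\alpha_t)x^t+\alpha_ts^t$.

For the elastic-net, $g(x)=\lambda\|x\|_2^2$ and $\mathcal P$ is an $\ell_1$ ball, so the iteration reads
$$x^{t+1}=(1-\alpha_t)x^t+\alpha_t\,\Pi_{\mathcal P}\Big(-\frac1{2\lambda}\nabla f(x^t)\Big).\tag{2}$$
The authors of [16] point out that (2) resembles projected gradient descent, except that the step is applied after the projection. They try several step rules and find CGS competitive with the spectral projected gradient method.

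Projected gradient descent is now known to be accelerated by its step sizes alone: a suitable schedule needs only $O(\kappa^{0.787}\log(1/\varepsilon))$ iterations [4]. It is then natural to ask whether the position of the step in (2) matters. *Can any way of carrying out step 4 accelerate CGS?*

We show that none can. Theorem 2.6 gives one instance on which all step sequences satisfy
$$F(x^k)-F^\star\ \ge\ \tfrac12\,e^{-Ck/\kappa}\,\big(F(x^0)-F^\star\big)$$
up to any prescribed horizon, with $C$ an absolute constant. The instance is fixed before the steps are chosen. The bound therefore covers line searches, spectral steps, random steps and the best steps in hindsight. It matches the guarantee of the constant step $1/(1+\kappa)$, up to the value of $C$. Section 3 shows that the two applications of [16] behave in opposite ways.

## 2 Convergence analysis

For the lower bound we fix $K=\kappa/4\ge2$, take $g(x)=\frac12\|x\|_2^2$, and let $\mathcal P$ be the nonnegative orthant. Step 3 then becomes
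$$s^t=\big(-\nabla f(x^t)\big)_+ .$$
Our functions have bounded gradients and minimizer $0$, so replacing the orthant by a large cube $[0,G]^n$ changes nothing.

We first rewrite the iteration for a special family of functions. Let $\sigma(u)=\min(1,u_+)$, and let $H(u)=\int_0^u\sigma$ be the one-sided Huber function.

**Definition.** A *chain* with $h$ links has coordinates $x_0,\dots,x_h$ and an initial weight $w_1>0$. Link $i$ has parameters $A_i,B_i,R_i>0$ and $b_i\ge0$, with $R_iA_i\le K$ and $B_i\le K$. Set
$$w_{i+1}=w_i\,\frac{B_iR_{i+1}}{A_{i+1}},\qquad v_0=\sqrt{w_1A_1/R_1},\qquad v_i=\sqrt{w_iB_i}\quad(i\ge1).\tag{3}$$
In the normalized coordinates $\xi_i=x_i/v_i$, the function of the chain is
$$f(x)=\sum_{i=1}^h w_i\,H\big(A_i(\xi_{i-1}-b_i)-B_i\xi_i\big).$$
The *activation* of link $i$ is $\theta_i=\sigma\big(A_i(\xi_{i-1}-b_i)-B_i\xi_i\big)$. We put $\theta_0=\theta_{h+1}=0$.

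**Proposition 2.1.** *The function of a chain is convex and nonnegative, vanishes at $0$, and has a $\kappa$-Lipschitz gradient. Algorithm 1 reads*
$$\xi_i^{t+1}=(1-\alpha_t)\,\xi_i^t+\alpha_t\big(\theta_i^t-R_{i+1}\theta_{i+1}^t\big)_+ ,\tag{4}$$
*where the term with $R_{h+1}$ is absent. In particular, the normalized trajectory does not depend on $w_1$, and*
$$(1-\alpha_t)\,\xi_i^t\ \le\ \xi_i^{t+1}\ \le\ (1-\alpha_t)\,\xi_i^t+\alpha_t .\tag{5}$$

*Proof.* Convexity and nonnegativity are clear, and $f(0)=0$ because $b_i\ge0$. By (3), $v_{i-1}^2=w_iA_i/R_i$ for every $i$. Hence $\partial f/\partial x_i=v_i(R_{i+1}\theta_{i+1}-\theta_i)$, which gives (4) and (5).

Write the argument of the $i$th term as $\langle a_i,x\rangle-\beta_i$. For every vector $u$,
$$w_i\langle a_i,u\rangle^2\le 2R_iA_i\,u_{i-1}^2+2B_i\,u_i^2\le2K(u_{i-1}^2+u_i^2).$$
Summing over $i$ gives
$$\sum_i w_i\,a_ia_i^\top\preceq \kappa I.\tag{6}$$
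Since $\sigma$ is $1$-Lipschitz, $\nabla f$ is $\kappa$-Lipschitz. ∎

The construction exploits the positive part in (4). When a long step carries $\xi_{i-1}$ beyond $b_i$, link $i$ pushes back with a force $R_i$ that may be very large. The projection cuts this force off, so the overshoot fades slowly. Meanwhile the link drives the next coordinate, on a larger scale.

### 2.1 Intermediate results and a family of chains

We now define a countable family of chains, rich enough to follow any step sequence. Let
$$\Lambda=\{2^{-i}: i\ge1,\ 2^{-i}\ge1/K\},\qquad \omega(\ell)=\ell+(K\ell)^{-1/60}.$$
Then $\omega\le3/2$ on $\Lambda$, and
$$\sum_{\ell\in\Lambda}\omega(\ell)\le1+(1-2^{-1/60})^{-1}<90.$$

A *label* is a tuple $(\ell,q,c,r)$ with $\ell\in\Lambda$, integers $q\ge1$ and $0\le c\le2q^2$, and $r\in\{0,1\}$. A *word* is a sequence of labels $(\ell_j,q_j,c_j,r_j)_{j=1}^p$ with $p\ge1$. Put $o_j=\ell_j/(2q_j)$, with the conventions $o_0=q_0=1$ and $c_0=0$.

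The chain of a word consists of $p$ consecutive *stages*. Stage $j$ has one link, called its *wall*. If $r_j=1$, the wall is followed by a second link, called its *relay*. The parameters are as follows.

| | $A$ | $R$ | $B$ | $b$ |
|---|---|---|---|---|
| wall | $4/o_{j-1}$ | $K/A$ | $1/(\ell_jq_j)$ | $c_{j-1}o_{j-1}$ |
| relay | $24q_jq_{j-1}^2/\ell_j$ | $1/(\ell_jA)$ | $1/(\ell_jq_j)$ | $0$ |

They satisfy $RA\le K$ and $B\le K$. The chain starts from $\xi^0=(1,0,\dots,0)$, and its initial weight is the *weight of the word*,
$$w_1=W=\prod_{j=1}^p\frac{\omega(\ell_j)}{2160\,q_j^4}.$$

**Lemma 2.2.** *The weights of all words sum to at most $1$. The chain of a word of weight $W$ has $F(x^0)\le8W$.*

*Proof.* For given $\ell$ and $q$ there are at most $6q^2$ labels. The sum of $\omega(\ell)/(2160q^4)$ over all labels is therefore at most $\frac14\sum_q q^{-2}<\frac12$. Summing over the length $p$ proves the first claim.

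At $x^0$ only the first link contributes to $f$, so
$$F(x^0)=WH(4)+\tfrac12v_0^2=\big(\tfrac72+\tfrac8K\big)W\le8W.\qquad∎$$

**Definition.** A *marking* of the steps $\alpha_0,\dots,\alpha_{k-1}$ consists of indices $-1=k_0<k_1<\dots<k_p=k$ and thresholds $\ell_1,\dots,\ell_p\in\Lambda$. We require $\alpha_{k_j}\ge\ell_j$ for $1\le j<p$, and all other steps must be smaller than $1/2$. The *gaps* of the marking are $d_j=\sum_{k_{j-1}<t<k_j}\alpha_t$. Its *gain* and *cost* are
$$\Gamma=\prod_{j=1}^{p-1}K\ell_j,\qquad \chi=\prod_{j=1}^p\chi_j,\quad\text{where}\quad \chi_j=\frac{2^{27}}{\omega(\ell_j)}\Big(2e^{2d_j}\big(1+d_j/\ell_j\big)\Big)^{14}.$$

The next lemma is the main step of the analysis.

**Lemma 2.3.** *For every marking there is a word of weight at least $1/\chi$ whose chain satisfies $F(x^k)\ge\Gamma/(2\chi)$.*

*Proof.* We use the thresholds of the marking and set $q_j=\lceil e^{2d_j}(1+d_j/\ell_j)\rceil$. For $t$ in $I_j=\{k_{j-1}+1,\dots,k_j\}$, let $\rho_t=\prod_{k_{j-1}<u<t}(1-\alpha_u)$. The steps in this product are smaller than $1/2$, so
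$$\rho_t\ge e^{-2d_j}\ge1/q_j,\qquad 1-\rho_t\le d_j\le\ell_jq_j.\tag{7}$$
Let $\delta_j=1/(6q_{j-1}^2)$, and set $r_j=1$ exactly when $1-\rho_{k_j}>\delta_j$.

It remains to choose the $c_j$, which we do inductively. Let $z$ be the normalized coordinate that feeds the wall of stage $j$. It is the last coordinate of stage $j-1$, or $\xi_0$ if $j=1$. Write $o=o_{j-1}$ and $b=c_{j-1}o$. The induction hypothesis is that, whatever the labels from the $j$th onwards,
$$z^t\le b\quad\text{for }0\le t\le k_{j-1},\qquad z^{k_{j-1}+1}\ge b+o.\tag{8}$$
This holds for $j=1$.

*The wall.* By (4) and (8), all coordinates after $z$ vanish up to time $k_{j-1}+1$. By (5), for $t\in I_j$ they are at most $1-\rho_t$, while $z^t\ge\rho_t(b+o)$. In view of (7), the term $B_i\xi_i^t$ of each link of stage $j$ is at most $1$ on $I_j$.

Since $b+o\le3q_{j-1}^2o$, we have
$$z^t-b\ \ge\ o-(1-\rho_t)(b+o)\ \ge\ o/2\qquad\text{whenever }1-\rho_t\le\delta_j .$$
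At such times the argument of the wall is at least $2-1$, so its activation equals $1$.

*The last link of the stage.* Let $\xi$ be the last coordinate of stage $j$, and $\theta$ the activation of its last link. We claim that
$$\theta^t\ge\xi^t\quad\text{for }t\in I_j,\qquad\text{and}\qquad\theta^{k_j}=1.\tag{9}$$
If $r_j=0$, we have just shown that $\theta=1$ throughout $I_j$.

Suppose $r_j=1$. Let $y$ be the coordinate between the wall and the relay, and let $t_1$ be the first time in $I_j$ with $1-\rho_{t_1}>\delta_j$. The relay has $R\le1/2$, $A=4q_j/(\ell_j\delta_j)$ and $B\le1/\ell_j$. Before $t_1$ the wall has activation $1$, so (4) gives $y^t\ge(1-\rho_t)/2$ for $t\le t_1$. For $t<t_1$ it follows that
$$Ay^t-B\xi^t\ \ge\ (A/2-B)(1-\rho_t)\ \ge\ 1-\rho_t\ \ge\ \xi^t .$$
For $t\ge t_1$ in $I_j$, (5) and (7) give $y^t\ge\delta_j/(2q_j)$. Hence $Ay^t-B\xi^t\ge2/\ell_j-1\ge1$. This proves (9).

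*Choice of $c_j$.* Consider the chain that ends with stage $j$. Its normalized trajectory does not depend on $c_j$, and it satisfies $\xi^{t+1}=\xi^t+\alpha_t(\theta^t-\xi^t)$. By (9), $\xi^t$ is nondecreasing up to time $k_j$. Set
$$c_j=\lceil\xi^{k_j}/o_j\rceil .$$
Then $c_j\le2q_j^2$ by (7), and $\xi^t\le c_jo_j$ for all $t\le k_j$.

If further stages are appended, the next wall is therefore inactive up to time $k_j$, and the trajectory is unchanged up to time $k_j+1$. When $j<p$, the marked step gives
$$\xi^{k_j+1}=\xi^{k_j}+\alpha_{k_j}(1-\xi^{k_j})\ \ge\ \xi^{k_j}+\ell_j\rho_{k_j}\ \ge\ \xi^{k_j}+2o_j\ \ge\ c_jo_j+o_j .$$
This is (8) for stage $j+1$, and the induction is complete.

*The final value.* By (9), the last link of the chain has activation $1$ at time $k$. Since $H(1)=1/2$, the value $F(x^k)$ is at least half the weight of that link. By (3), passing to the wall of stage $j+1$ and to the relay of stage $j$ multiplies the weight by
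$$\frac{K\ell_j}{64\,q_j^3}\qquad\text{and}\qquad\frac1{576\,q_j^3q_{j-1}^4}$$
respectively. The last weight is thus at least
$$W\,\Gamma\prod_{j=1}^p\frac{1}{64\cdot576\,q_j^{10}}\ \ge\ \Gamma\prod_{j=1}^p\frac{\omega(\ell_j)}{2^{27}q_j^{14}}\ \ge\ \frac\Gamma\chi .$$
Here we used $2160\cdot64\cdot576<2^{27}$ and $q_j\le2e^{2d_j}(1+d_j/\ell_j)$. The same bounds give $W\ge1/\chi$. ∎

### 2.2 Choice of a marking

We next show that a sequence whose average step is much larger than $1/\kappa$ has a marking whose gain exceeds its cost. Let $\gamma_0=2^{1152}$ and $C_1=8e^{180}\gamma_0$. We have not tried to optimize these constants. Write $S_k=\sum_{t<k}\alpha_t$.

**Lemma 2.4.** *The costs obey the following bounds.*

1. *Always $\chi_j\le2^{27}\ell_j^{-15}e^{56d_j}$. If $\ell_j=1/2$ and $j<p$, then $\chi_j\le e^{60(d_j+\alpha_{k_j})}$.*
2. *The* coarse marking, *which marks all steps of size at least $1/2$ and has all thresholds equal to $1/2$, has cost at most $2^{42}e^{60S_k}$.*
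3. *Let $\ell\in\Lambda$ satisfy $\gamma:=K\ell\ge\gamma_0$. If $h$ stages have threshold $\ell$ and mean gap at most $\ell/\omega(\ell)$, the product of their costs is at most $\gamma^{h/3}$.*

*Proof.* Claim 1 follows from $\omega(\ell)\ge\ell$, $\ 1+d/\ell\le e^{2d}/(2\ell)$ and $2^{42}\le e^{30}$. Claim 2 follows from claim 1.

For claim 3, note that $\ell/\omega(\ell)\le1$ and $1/\omega(\ell)\le\gamma^{1/60}$. By the arithmetic-geometric mean inequality, the geometric mean of the $h$ costs is at most
$$2^{27}\gamma^{1/60}\big(4e^2\gamma^{1/60}\big)^{14}\le2^{96}\gamma^{1/4}\le\gamma^{1/3}.\qquad∎$$

For $\ell\in\Lambda$, let $m(\ell)$ be the number of steps $\alpha_t\ge\ell$ with $t<k$. Let $D(\ell)$ be the sum of the other steps with $t<k$.

**Lemma 2.5.** *If $S_k>C_1k/K$, there is $\ell\in\Lambda$ with $K\ell\ge\gamma_0$ and*
$$D(\ell)<m(\ell)\,\ell/\omega(\ell).\tag{10}$$

*Proof.* Since $S_k\le k$, the hypothesis forces $K>2\gamma_0$. Let $\ell_*$ be the smallest element of $\Lambda$ with $K\ell_*\ge\gamma_0$. Then $D(\ell_*)\le k\ell_*\le2\gamma_0k/K$.

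Suppose that (10) fails for every $\ell\ge\ell_*$ in $\Lambda$. For $\ell_*\le\ell<1/2$,
$$D(2\ell)\le D(\ell)+2\ell\,m(\ell)\le\big(1+2\omega(\ell)\big)D(\ell).$$
Since $\sum\omega<90$, we get $D(1/2)\le e^{180}D(\ell_*)$. The failure of (10) at $\ell=1/2$ gives $m(1/2)\le3D(1/2)$. Hence
$$S_k\le D(1/2)+m(1/2)\le C_1k/K,$$
a contradiction. ∎

### 2.3 Rate of convergence

We first recall the known upper bound (see for instance [15]). Let $s$ be the output of step 3 at $x$, and let
$$\Delta=\langle\nabla f(x),x-s\rangle+g(x)-g(s)$$
be the certificate of [16, Lemma 2.4]. It satisfies $\Delta\ge F(x)-F^\star$. Smoothness of $f$ and strong convexity of $g$ give
$$F\big(x+\alpha(s-x)\big)\le F(x)-\alpha\Delta+\frac\alpha2\big(L\alpha-\mu(1-\alpha)\big)\|s-x\|^2 .$$
The last term vanishes for $\alpha=1/(1+\kappa)$. With this step, or with exact line search,
$$F(x^k)-F^\star\le e^{-k/(1+\kappa)}\big(F(x^0)-F^\star\big).\tag{11}$$
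We can now state the matching lower bound.

**Theorem 2.6.** *There is an absolute constant $C$ such that the following holds for all $\kappa\ge8$ and all integers $N\ge1$, with $g=\frac12\|\cdot\|_2^2$.*

*(a) There are a dimension $n\le\kappa^{CN}$, a cube $\mathcal P\subset\mathbb R^n$, a convex $f$ with $\kappa$-Lipschitz gradient and a non-optimal $x^0\in\mathcal P$ with the following property. For every $k\le N$ and all $\alpha_0,\dots,\alpha_{k-1}\in[0,1]$,*
$$F(x^k)-F^\star\ \ge\ \tfrac12\,e^{-Ck/\kappa}\big(F(x^0)-F^\star\big).\tag{12}$$

*(b) If (12) is required only for runs with $F(x^t)\le F(x^0)$ for all $t\le k$, one can take $n\le(\kappa e^{N/\kappa})^C$.*

*Proof.* Given $0<\eta<1$, take the direct sum of the chains of all words of weight at least $\eta$. Add one coordinate, which does not enter $f$ and starts at $4$. The blocks evolve independently under the common steps. By Proposition 2.1 and Lemma 2.2, $\nabla f$ is $\kappa$-Lipschitz, $F^\star=0$ and $8\le F(x^0)\le16$.

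There are at most $1/\eta$ such words, each of length at most $\log_2(1/\eta)$. Hence
$$n\le1+\eta^{-1}\big(1+2\log_2\eta^{-1}\big).$$
This gives the stated dimensions for the values of $\eta$ chosen below. Every block has a nonnegative objective, so Lemma 2.3 yields
$$F(x^k)\ge\Gamma/(2\chi)\qquad\text{for every marking with }\chi\le1/\eta.\tag{13}$$

*Part (a).* Take $1/\eta=\max(2^{42}e^{60N},K^N)$. All markings used in this part then have cost at most $1/\eta$.

Suppose first that $S_k\le C_1k/K$. If all steps are smaller than $1/2$, the added coordinate alone gives $F(x^k)\ge8e^{-4S_k}$. Otherwise $S_k\ge1/2$, and the coarse marking gives
$$F(x^k)\ge2^{-43}e^{-60S_k}\ge8e^{-124S_k},$$
because $\Gamma\ge1$ and $2^{46}\le e^{32}$. In both cases (12) holds as soon as $C\ge496\,C_1$.

Suppose now that $S_k>C_1k/K$. Take $\ell$ from Lemma 2.5, and put $\gamma=K\ell$ and $m=m(\ell)\ge1$. Mark all steps of size at least $\ell$, with all thresholds equal to $\ell$. By (10) and Lemma 2.4, this marking has $\Gamma=\gamma^m$ and $\chi\le\gamma^{(m+1)/3}$. Therefore
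$$F(x^k)\ge\tfrac12\gamma^{m/3}>16\ge F(x^0),\tag{14}$$
and (12) holds again.

*Part (b).* Put
$$T=C_1N/K+1,\qquad Q=2^{69}K^{15}e^{60T},\qquad 1/\eta=33Q^2K.$$
We show that every run considered in (b) has $S_k\le C_1k/K$. Its coarse marking then costs at most $Q$, and the first case of part (a) applies.

Assume the contrary, and decrease $k$ to the first index with $S_k>C_1k/K$. Then $S_k\le T$. Take $\ell,\gamma,m$ as above, and let $h$ be the least integer with $\gamma^{2h/3}\ge33Q$. By minimality, $Q\gamma^{2h/3}\le1/\eta$.

If $m<h$, the marking used for (14) costs at most $1/\eta$. Then (14) contradicts $F(x^k)\le F(x^0)$.

If $m\ge h$, divide the first $m$ stages of that marking into consecutive groups with sizes in $[h,2h)$. By (10), some group, of size $h'$ say, has mean gap at most $\ell/\omega(\ell)$. Let $t\le k$ be the time just after the last marked step of this group. Define a new marking of $\alpha_0,\dots,\alpha_{t-1}$ as follows:

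- Keep the marks of the group, and the mark just before the group if there is one, with threshold $\ell$.
- Before these marks, mark the steps of size at least $1/2$, with threshold $1/2$.
- End with a stage of gap $0$ and threshold $1/2$.

By Lemma 2.4, the stages outside the group cost at most $e^{60T}\cdot2^{27}K^{15}\cdot2^{42}=Q$ in total. Hence $\chi\le Q\gamma^{h'/3}\le1/\eta$, while $\Gamma\ge\gamma^{h'}$. By (13),
$$F(x^t)\ge\frac{\gamma^{2h'/3}}{2Q}>16\ge F(x^0),$$
a contradiction. ∎

For $\varepsilon\le1/4$, take $N=\lceil\kappa\log(1/\varepsilon)\rceil$. Together, (11) and (12) show that the worst-case number of iterations needed for relative accuracy $\varepsilon$ is
$$\Theta\big(\kappa\log(1/\varepsilon)\big),$$
even when the steps are optimized separately for each instance. For descent rules, dimension polynomial in $\kappa/\varepsilon$ suffices.

Returning $s^k$ instead of $x^k$ does not help on the instance of part (a), since $s^k$ is the iterate $x^{k+1}$ obtained with $\alpha_k=1$. The lower bound also applies to the certificate $\Delta$, which dominates the error.

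### 2.4 Related works and discussion

When $g=\frac12\|\cdot\|_2^2$ and the constraint is inactive, CGS is gradient descent on $F$. To our knowledge, the best lower bounds previously available for our question were those inherited from this case:

- For arbitrary steps, the classical bound is $\Omega(\sqrt\kappa\log(1/\varepsilon))$ [14].
- For schedules fixed in advance, the optimal exponent of $\kappa$ is $\log_{1+\sqrt2}2\approx0.7864$. It is attained by the silver schedule of Altschuler and Parrilo [2], and the lower bounds are due to Liu and Ye [12] and Jeong and Hong [10].
- The exponent $1$ was known for particular rules, such as exact line search [1].

Theorem 2.6 raises the first two exponents to $1$ for CGS. The order of its quantifiers matters. Divilkovskiy [7] showed that adaptive or random steps beat every fixed schedule for gradient descent, so a bound for schedules alone would not have settled the question.

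Our construction borrows from the lower bounds for fixed schedules. Ma and Chen [13] select long steps, use each to move the trajectory to a new coordinate, and choose a cutoff by a growth argument. Lemma 2.5 is in the same spirit. Jung, Cho and Yun [11] build their hard function as a sum of local components, and asymmetric Huber functions are used against long steps in [17]. In these works the function depends on the schedule.

The additional ingredient here is the projection in (4), which produces a gain of order $K\ell$ at each marked step. This gain is large enough to pay for guessing the parameters of the next stage, with weights assigned as in Kraft's inequality. All guesses can then be placed in one function.

Two other barriers to acceleration have a different cause. The $\Omega(1/k)$ bound for the conditional gradient method [9] reflects the weakness of the linear oracle. CGS is also dual to mirror descent [3], and Bregman methods cannot be accelerated under relative smoothness alone [8]. In our instances the geometry is Euclidean and the solver of step 3 is an exact projection. An accelerated projected gradient method [14] needs only $O(\sqrt\kappa\log(1/\varepsilon))$ calls to that solver, so the obstruction lies in the form of the CGS update.

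The constant $C$ given by our proof is enormous. The theorem identifies the order of growth in $\kappa$ and does not predict running times on ordinary data. It also does not cover variants that keep additional points, such as the locally accelerated method of Chen and Xu [6]. We do not know whether part (a) holds in polynomial dimension.

## 3 Application to machine learning problems

We now return to the two problems treated in [16]. The first escapes the lower bound because its linearized term is quadratic. The second does not.

### 3.1 Regularized optimal transport

In the transport problem of [16], $\mathcal P$ is the set of couplings of two probability vectors, and $g$ is $\lambda_1$ times the negative entropy. By Pinsker's inequality, $g$ is strongly convex for the $\ell_1$ norm with $\mu=\lambda_1$.

The transport cost and the Laplacian penalty together have the form
$$f(x)=\langle c,x\rangle+\tfrac12\|Ax\|_2^2,\qquad\text{with }\ \|Au\|_2^2\le L\|u\|^2\ \text{ for all }u.\tag{15}$$
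For the $\ell_1$ norm, $L$ is the largest diagonal entry of $A^\top A$.

The following proposition is a short consequence of the duality of [3] and of the silver schedule. Let $\varrho=1+\sqrt2$, and let $\nu(i)$ be the 2-adic valuation of $i$. We use [4, Theorem 1] in this form. If $\Psi$ is convex with $L'$-Lipschitz gradient and minimizer $y^\star$, then $h=2^j-1$ gradient steps of sizes $(1+\varrho^{\nu(t+1)-1})/L'$ give
$$\Psi(y^h)-\Psi(y^\star)\le\frac{\varrho\,L'}{4\sqrt2\;h^{\log_2\varrho}}\,\|y^0-y^\star\|_2^2.\tag{16}$$

**Proposition 3.1.** *Let $f$ satisfy (15), let $g$ be $\mu$-strongly convex for the same norm $\|\cdot\|$, and suppose $\kappa\ge6$. There are steps in $[0,1]$, depending only on $\kappa$ and $\varepsilon$, with which Algorithm 1 reaches relative accuracy $\varepsilon$ in $O(\kappa^{\log_\varrho2}\log(\kappa/\varepsilon))$ iterations.*

*Proof.* Define
$$\Psi(y)=\tfrac12\|y\|_2^2-\min_{s\in\mathcal P}\big[\langle c+A^\top y,s\rangle+g(s)\big],$$
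and let $s(y)$ attain the minimum. Then $\Psi$ is $1$-strongly convex and $\nabla\Psi(y)=y-As(y)$. Strong convexity of $g$ gives
$$\mu\|s(y)-s(y')\|^2\le\langle y'-y,\,As(y)-As(y')\rangle,$$
so $As(\cdot)$ is $\kappa$-Lipschitz and $\nabla\Psi$ is $(1+\kappa)$-Lipschitz.

With $y^t=Ax^t$, Algorithm 1 becomes $y^{t+1}=y^t-\alpha_t\nabla\Psi(y^t)$. The minimizer of $\Psi$ is $y^\star=Ax^\star$, and $\Psi(y^\star)=-F^\star$. For all $x\in\mathcal P$,
$$F(x)+\Psi(y)\ge\tfrac12\|Ax-y\|_2^2,\qquad\text{with equality at }x=s(y).\tag{17}$$

Choose $j$ with $\varrho^{j-2}\le\kappa<\varrho^{j-1}$, so that $j\ge4$, and let $h=2^j-1<4\kappa^{\log_\varrho2}$. With $L'=1+\kappa$, the largest step in (16) is $(1+\varrho^{j-2})/(1+\kappa)\le1$. Moreover $h^{\log_2\varrho}\ge0.92\,\varrho\kappa$. By (16) and strong convexity, one cycle of $h$ steps at least halves $\|y-y^\star\|_2^2$.

Run $r$ cycles, arriving at $y$, and finish with one step $\alpha=1$, which outputs $s(y)$. Using (17) twice,
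$$F(s(y))-F^\star\le\tfrac12\|\nabla\Psi(y)\|_2^2\le\frac{(1+\kappa)^2}{2^{r+1}}\|y^0-y^\star\|_2^2\le\frac{(1+\kappa)^2}{2^{r}}\big(F(x^0)-F^\star\big).\qquad∎$$

Thus, when the entropic subproblems are solved exactly, a change of steps alone reduces their number to $O(\kappa^{0.787}\log(\kappa/\varepsilon))$.

### 3.2 Learning with elastic-net regularization

Let $\varphi(u)=\log(1+e^u)$. We consider logistic regression with fixed offsets $\beta_i$, the labels being absorbed into the feature vectors $z_i$:
$$\min_{\|X\|_1\le\tau}\ \sum_i\varphi\big(\langle z_i,X\rangle-\beta_i\big)+\lambda\|X\|_2^2.\tag{18}$$
Its condition number is $L/(2\lambda)$, where $L$ is the global Lipschitz constant of the gradient of the loss.

**Theorem 3.2.** *For all $\kappa\ge24$ and $N\ge1$, there are a problem (18) with $L/(2\lambda)\le\kappa$ and a feasible non-optimal $X^0$ with the following property. For every $k\le N$ and all steps in $[0,1]$, iteration (2) satisfies*
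$$F(X^k)-F^\star\ \ge\ \tfrac13\,e^{-3Ck/\kappa}\big(F(X^0)-F^\star\big).$$

*Proof.* Take the instance of Theorem 2.6(a) with parameter $\kappa/3$. Write its smooth part as $f_0(x)=\sum_iw_iH(\langle a_i,x\rangle-\beta_i)$ on $\mathbb R^n$, its objective as $F_0$, and its iterates as $x^k$. Fix an integer $G\ge\max(\|x^0\|_1,\sum_iw_i\|a_i\|_1)$. Below, $M$ is a large integer and $o(1)$ refers to $M\to\infty$.

*The loss.* Put $n_i=\lfloor M^2w_i\rfloor$ and
$$\tilde f_M(x)=M^{-3}\sum_i\sum_{r=1}^{n_i}\varphi\Big(M\big(\langle a_i,x\rangle-\beta_i-r/n_i\big)\Big).$$
We have $H(u)=\int_0^1(u-t)_+\,dt$ and $|\varphi(Mu)/M-u_+|\le1/M$. Hence $\tilde f_M\to f_0$ uniformly on bounded sets. These functions are convex and differentiable, so their gradients also converge uniformly on bounded sets. In addition, $\|\nabla\tilde f_M\|_1\le G$.

The function $t\mapsto M\varphi''(Mt)$ is unimodal, with integral $1$ and maximum $M/4$. Its sum over a grid of spacing $1/n_i$ is therefore at most $n_i+M/4$. So, as a function of $\langle a_i,x\rangle$, the $i$th term of $\tilde f_M$ has second derivative at most $w_i+1/(4M)$. This is at most $2w_i$ for large $M$, and (6) gives $\nabla^2\tilde f_M\preceq\frac{2\kappa}3I$.

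Now let $X=(x,y)\in\mathbb R^n\times\mathbb R^{M^2}$ and $\tau=M$, and define
$$f_M(X)=\tilde f_M(x)+4GM^3\,\varphi\big(-M^{-3}\langle\mathbf 1,X\rangle\big),\qquad F_M=f_M+\tfrac12\|X\|_2^2 .$$
The Hessian of the added logistic term has norm $O(1/M)$, so $\nabla f_M$ is $\kappa$-Lipschitz for large $M$. The function $M^3F_M$ has the form (18), with one sample repeated $4GM^6$ times and $\lambda=M^3/2$. This scaling changes neither the iterates nor the condition number.

*The projection.* Since $\varphi'\ge1/4$ on $[-1,1]$, every feasible $X$ satisfies
$$-\nabla f_M(X)=\big(-\nabla\tilde f_M(x),\,0\big)+u\mathbf 1\qquad\text{for some }u\ge G.$$
This vector is nonnegative, and its $\ell_1$ norm exceeds $M$. Its projection on the ball is obtained by soft thresholding, so it equals
$$\Big(\big(\zeta\mathbf 1-\nabla\tilde f_M(x)\big)_+,\ \zeta_+\mathbf 1\Big),\tag{19}$$
where $\zeta$ makes the entries sum to $M$. When $M>G$, this forces $0<\zeta\le1/M$. For large $M$, the point (19) therefore lies in the convex set
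$$\Phi=\big\{(x,y):\ x\ge0,\ \|x\|_1\le G+1,\ y=M^{-2}(M-\|x\|_1)\mathbf 1\big\}.$$
Let $X^0$ be the point of $\Phi$ whose first block is $x^0$. All iterates stay in $\Phi$. The minimizer also lies in $\Phi$, because it is a fixed point of step 3 [16, Proposition 2.1].

*Comparison of the two runs.* Uniformly on $\Phi$, we have $F_M(X)=F_0(x)+c_M+o(1)$ for a constant $c_M$. Since $F_0\ge0=F_0(0)$, it follows that $F_M^\star=c_M+o(1)$.

Also uniformly on $\Phi$, the first block of (19) equals $(-\nabla f_0(x))_++o(1)$. The map $x\mapsto(-\nabla f_0(x))_+$ is Lipschitz and $N$ is fixed. By induction on $k$, the first block of $X^k$ is $x^k+o(1)$, uniformly over $k\le N$ and over all steps in $[0,1]$. With the same uniformity,
$$F_M(X^k)-F_M^\star=F_0(x^k)+o(1).$$
The lower bound (12) for $F_0$ is positive and does not depend on the steps. The claim follows for $M$ large enough. ∎

On the same problem, projected gradient descent with a fixed schedule needs only $O(\kappa^{0.787}\log(1/\varepsilon))$ iterations to reduce the distance to the solution by a factor $\varepsilon$ [4, Corollary 2]. Both methods use one gradient and one projection per iteration, but only the one that applies its step before the projection can be accelerated by step sizes in the worst case.

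## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11, 1959.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 72(2), 2025.

[3] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 25(1), 2015.

[4] J. Bok and J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *COLT*, 2025. arXiv:2412.05497.

[5] K. Bredies, D. A. Lorenz and P. Maass. A generalized conditional gradient method and its connection to an iterative shrinkage method. *Comput. Optim. Appl.*, 42, 2009.

[6] L. Chen and Z. Xu. Acceleration of generalized conditional gradient methods. arXiv:2610.25473, 2026.

[7] M. Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.

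[8] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 194, 2022.

[9] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[10] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[11] M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.

[12] K. Liu and Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873, 2026.

[13] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[14] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[15] J. Peña. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727, 2021.

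[16] A. Rakotomamonjy, R. Flamary and N. Courty. Generalized conditional gradient: analysis of convergence and applications. arXiv:1510.06567, 2015.

[17] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
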